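# The best uniform residual error bound for mixed quasi-variational inequalities with a Lipschitz set-valued operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study set-valued mixed quasi-variational inequalities in a real Hilbert space. The operator $F$ has nonempty closed values and is Hausdorff Lipschitz on bounded sets, and the proximal map with step $\theta$ is $k$-Lipschitz in the state. We attach to $F$ a number $\kappa_\theta(F)$. If $k<\kappa_\theta(F)$, then solutions exist, and the distance to the solution set is at most $1/(\kappa_\theta(F)-k)$ times the norm of the natural residual. For each $F$, the threshold and the constant are optimal among bounds that hold for all constraint maps and nonlinear terms with the given $k$. For globally Lipschitz $F$, we characterize $\kappa_\theta(F)>0$ by a relaxed form of strong monotonicity. If $\kappa_\theta(F)>0$, the constraint set is fixed, and the nonlinear term is finite and skew-symmetric, then $k<1$ suffices for a uniform bound, while $k=1$ in general does not. Bounds for the regularized gap function and the $D$-gap function follow.

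**MSC:** 49J40; 49J53; 47J20; 90C33

**Keywords:** error bounds; natural residual; relaxed strong monotonicity; proximal normal; regularized gap function; $D$-gap function

## 1 Introduction

Mixed quasi-variational inequalities describe equilibria in which both the feasible set and a nonsmooth cost depend on the unknown. The proximal map turns such a problem into a fixed point equation, whose defect is called the natural residual. It is important to know when, and with what constant, this residual controls the distance to the solutions.

In what follows, $H\neq\{0\}$ is a real Hilbert space, $d(x,S)$ is the distance from a point to a set, and $M$ is the Hausdorff distance. Let $T,K:H\to2^H$, $A:H\times H\to H$ and $f:H\times H\to\mathbb R\cup\{+\infty\}$ be given. Let $\varphi_x(y)=f(x,y)$ for $y\in K(x)$, and $\varphi_x(y)=+\infty$ otherwise. The pair $(f,K)$ is *admissible* if every $\varphi_x$ is proper, convex and lower semicontinuous. The *set-valued mixed quasi-variational inequality problem* (SVMQVIP) asks for $x\in K(x)$ with $f(x,x)<\infty$, and $u\in T(x)$, such that

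$$\langle A(u,u),y-x\rangle+f(x,y)-f(x,x)\ge0,\quad\forall y\in K(x).\tag{1.1}$$

We write $S$ for the set of solutions $x$. The mappings $A$ and $T$ enter only through

$$F(x)=\{A(u,u):u\in T(x)\}.$$

For an admissible pair, $\theta>0$ and $w\in F(x)$, the proximal map and the natural residual are

$$P_x^\theta(z)=\arg\min_y\Big\{\varphi_x(y)+\frac1{2\theta}\|y-z\|^2\Big\},\qquad R(x,w,\theta)=x-P^\theta_x(x-\theta w).$$

We denote by $\mathcal P(\theta,k)$ the class of admissible pairs satisfying

$$\|P_x^\theta(z)-P_y^\theta(z)\|\le k\|x-y\|,\quad\forall x,y,z\in H.\tag{1.2}$$

If $K$ is constant and $f(x,y)=f(y)$, then (1.1) is a *set-valued mixed variational inequality*. Its gap functions were studied by Tang and Huang [1], and by Solodov [2] for single-valued $F$. When $F$ is single-valued and $f=0$, the residual bound goes back to Pang [3]. For the regularized gap function and the $D$-gap function in that case, see [4, 5].

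If $F$ is single-valued and $f=0$, but $K$ varies, then (1.1) is a *quasi-variational inequality*, for which Gupta and Mehra [6] derived error bounds. Suppose that $F$ is $\alpha$-strongly monotone and $L$-Lipschitz. Noor and Oettli [7] proved unique solvability for $k<1-\sqrt{1-\alpha^2/L^2}$, and Nesterov and Scrimali [8] did so for $k<\alpha/L$. Wachsmuth [9] showed that the latter condition is sharp. He relaxed it to $k<2\sqrt{\alpha L}/(\alpha+L)$ when $F$ is a gradient and $K(x)$ is a $k$-Lipschitz translate of a fixed set.

If $f=0$ and $K\equiv H$, then (1.1) is the *inclusion* $0\in F(x)$. For bounded convex values, its solutions were localized under Donchev's relaxed one-sided Lipschitz condition [10] by Beyn and Rieger [11], Rieger and Weth [12], and Eberhard, Mordukhovich and Rieger [13].

The full problem was treated by Khan, Iqbal and Shehu [14]. They assume that $f$ is skew-symmetric, $A$ is $\beta$-Lipschitz, $T$ is $\mu$-Lipschitz with respect to $M$, and

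$$\langle v-w,y-x\rangle\ge\alpha\|y-x\|^2\tag{1.3}$$

for *all* $w\in F(x)$ and $v\in F(y)$. Put $L=\beta\mu$. Their Theorem 2.2 states that, under (1.2), a solution $x_0$ satisfies

$$\|x-x_0\|\le\Big(\frac{\theta\alpha}{1+\theta L}-k\Big)^{-1}\|R(x,w,\theta)\|\qquad\text{if }k<\frac{\theta\alpha}{1+\theta L}.\tag{1.4}$$

These hypotheses force $F$ to be single-valued (Remark 2.1).

We determine the best bound of this kind for every $F$ that satisfies the following assumption, which is in force throughout the paper.

**(H)** *The values of $F$ are nonempty and closed, and $F$ is Lipschitz with respect to $M$ ($M$-Lipschitz, for short) on every bounded set.*

No convexity or compactness of the values is required, and $S$ need not be a singleton. Our main result, Theorem 2.1, says that solvability and the bound $d(x,S)\le C\|R(x,w,\theta)\|$ hold for all pairs in $\mathcal P(\theta,k)$ if and only if

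$$\kappa_\theta(F)\ge k+1/C,$$

where $\kappa_\theta(F)$ is defined in (2.2). Optimality thus refers to one operator and a class of pairs $(f,K)$; an individual pair may admit a better bound. Under the hypotheses of [14], the threshold is strictly larger and the constant strictly smaller than in (1.4). The theorem also yields the existence results of [7–9] quoted above, and it covers operators with no continuous selection.

The sufficiency proof combines Ekeland's principle with a fuzzy sum rule, which is the usual route to coderivative criteria for metric regularity; see Ioffe [15]. Coderivatives were applied to the local stability of quasi-variational inequalities in [16] and to maximal monotonicity in [17]. The necessity proof borrows the use of rank-one perturbations from the radius theorem of [18]. Our contribution is the exact evaluation of the worst case over all proximal maps satisfying (1.2).

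Section 2 contains the residual bound, a description of the operators to which it applies, and the skew-symmetric case. Section 3 treats the regularized gap function, and Section 4 the $D$-gap function.

## 2 Preliminaries and residual error bounds

A map $J:H\to H$ is *firmly nonexpansive* if $\|Jz-Jz'\|^2\le\langle Jz-Jz',z-z'\rangle$ for all $z,z'$. Equivalently, $2J-I$ is nonexpansive. Each $P^\theta_x$ has this property, and $y=P_x^\theta(z)$ if and only if $z-y\in\theta\,\partial\varphi_x(y)$; see [19]. Hence $x\in S$ if and only if $R(x,w,\theta)=0$ for some $w\in F(x)$. By (H), the graph $\operatorname{gph}F$ is closed.

**Definition 2.1** Let $\alpha>0$.

(a) $F$ is *relaxed strongly monotone* with constant $\alpha$ if, for all $x,y\in H$ and $w\in F(x)$, *some* $v\in F(y)$ satisfies (1.3).

(b) $F$ is *of type* $(\alpha,L)$ if this $v$ can be chosen so that also $\|v-w\|\le L\|y-x\|$.

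Condition (a) says that $-F$ is relaxed one-sided Lipschitz with constant $-\alpha$ [10].

**Definition 2.2** We call $(p,g)\in H\times H$ a *normal pair* of $F$ at $(x,w)\in\operatorname{gph}F$ if $(g,-p)$ is a proximal normal to $\operatorname{gph}F$ there. That is, for some $\sigma\ge0$,

$$\langle g,x'-x\rangle-\langle p,w'-w\rangle\le\sigma\big(\|x'-x\|^2+\|w'-w\|^2\big),\quad\forall(x',w')\in\operatorname{gph}F.\tag{2.1}$$

Put $m(p,g)=\frac12(\|p+g\|-\|p-g\|)$ and

$$\kappa_\theta(F)=\inf\{m(p,\theta g):(p,g)\text{ is a normal pair of }F\text{ at some point},\ \|p\|=1\},\tag{2.2}$$

with the convention $\inf\emptyset=1$.

For a single-valued $F$ of class $C^2$, the normal pairs are $(p,F'(x)^*p)$. If $\|p\|=1$, $m=m(p,g)$ and $n=\frac12(\|p+g\|+\|p-g\|)$, then

$$mn=\langle p,g\rangle,\qquad m^2+n^2=1+\|g\|^2,\qquad|m|\le1\le n.\tag{2.3}$$

In particular, $\kappa_\theta(F)\le1$. Replacing $(F,f,\theta)$ by $(\theta F,\theta f,1)$ leaves $S$, the proximal map, the residual and the number (2.2) unchanged. We may therefore take $\theta=1$ in proofs.

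We use two standard results.

*Ekeland's principle* [20]. Let $\chi\ge0$ be continuous on a complete metric space $(X,\varrho)$, and let $\bar z\in X$. There is $\hat z\in X$ with $\chi(\hat z)+\varrho(\hat z,\bar z)\le\chi(\bar z)$ and $\chi(\hat z)\le\chi(z)+\varrho(z,\hat z)$ for all $z\in X$.

*Fuzzy sum rule* (a special case of [21, Chapter 1, Theorem 8.3]). Let $\Psi$ be convex and Lipschitz on a Hilbert space, and let $\hat z$ minimize $\Psi$ over a closed set $\Omega$. For every $\delta>0$ there are points $z_1$ and $z_2$ within $\delta$ of $\hat z$, with $z_2\in\Omega$, a subgradient $\zeta\in\partial\Psi(z_1)$, and a proximal normal $\nu$ to $\Omega$ at $z_2$, such that $\|\zeta+\nu\|\le\delta$.

**Lemma 2.1** *Let $p,g\in H$.*

(a) *If $\|h\|=1$, then $\|p+g\|\le2\|p\|\,\|h-p+g\|+\|p-g\|\,\|2p-h\|$.*

(b) *Let $\|p\|=1$ and $c>0$. If $\|q+g\|\ge c\|q+p\|$ whenever $\langle p,q\rangle>0$, then $m(p,g)\ge c$.*

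*Proof* (a) This is Ptolemy's inequality $\|a-b\|\|h\|\le\|a\|\|b-h\|+\|b\|\|a-h\|$ with $a=2p$ and $b=p-g$.

(b) By continuity, the hypothesis also holds when $\langle p,q\rangle=0$. Put $a=\langle p,g\rangle$. If $a\le0$, then $q=-g$ gives $g=p$, which is impossible. So $a>0$.

If $g=ap$, then $m(p,g)=\min\{1,a\}$. The choice $q=0$ gives $a\ge c$, and $q=tp$ with $t\to\infty$ gives $1\ge c$.

Otherwise write $g=ap+be$ with a unit vector $e\perp p$. Taking $q=te$ gives

$$a^2+(b+t)^2\ge c^2(1+t^2),\quad\forall t\in\mathbb R.$$

By homogeneity and continuity, the smaller singular value of $\begin{pmatrix}a&0\\b&1\end{pmatrix}$ is at least $c$. The two singular values have product $a$, and their squares sum to $1+\|g\|^2$. By (2.3), the smaller one is $m(p,g)$. □

**Lemma 2.2** *If $F$ is $M$-Lipschitz with constant $L$ near $x$, then every normal pair at $(x,w)$ satisfies $\|g\|\le L\|p\|$.*

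*Proof* For small $t>0$, choose $w'\in F(x+tg)$ with $\|w'-w\|\le Lt\|g\|+t^2$. Then (2.1) gives $t\|g\|^2\le Lt\|p\|\|g\|+O(t^2)$. Divide by $t$ and let $t\downarrow0$. □

The next lemma produces a solution near a given point of the graph.

**Lemma 2.3** *Let $(J_x)_{x\in H}$ be firmly nonexpansive maps with $\|J_xz-J_yz\|\le k\|x-y\|$ for all $x,y,z$. Let $0<c<\kappa_\theta(F)-k$, let $(\bar x,\bar w)\in\operatorname{gph}F$, and put $\rho=\|\bar x-J_{\bar x}(\bar x-\theta\bar w)\|$. Let $L$ be an $M$-Lipschitz constant of $F$ on the ball of radius $\rho/c+1$ about $\bar x$, and put*

$$\varepsilon=\frac{\kappa_\theta(F)-k-c}{6+2\theta L}.$$

*Then there is $(\hat x,\hat w)\in\operatorname{gph}F$ with*

$$\hat x=J_{\hat x}(\hat x-\theta\hat w),\qquad c\|\hat x-\bar x\|+\varepsilon\theta\|\hat w-\bar w\|\le\rho.\tag{2.4}$$

*Proof* Take $\theta=1$ and write $\kappa=\kappa_1(F)$. Apply Ekeland's principle to $\chi(x,w)=\|x-J_x(x-w)\|$ on $\operatorname{gph}F$, with the metric $c\|x-x'\|+\varepsilon\|w-w'\|$. We obtain $(\hat x,\hat w)\in\operatorname{gph}F$ satisfying the inequality in (2.4) and

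$$\|r\|\le\chi(x,w)+c\|\xi\|+\varepsilon\|\omega\|,\quad\forall(x,w)\in\operatorname{gph}F.\tag{2.5}$$

Here $r=\hat x-J_{\hat x}(\hat x-\hat w)$, $\xi=x-\hat x$ and $\omega=w-\hat w$. Suppose that $r\ne0$.

The map $N=2J_{\hat x}-I$ is nonexpansive, and

$$2\big[x-J_{\hat x}(x-w)\big]=2r+\xi+\omega-\big[N(x-w)-N(\hat x-\hat w)\big].\tag{2.6}$$

Hence $\chi(x,w)\le\|r+\frac12(\xi+\omega)\|+\frac12\|\xi-\omega\|+k\|\xi\|$. By (2.5), the convex Lipschitz function

$$\Psi(x,w)=\big\|r+\tfrac12(\xi+\omega)\big\|+\tfrac12\|\xi-\omega\|+(k+c)\|\xi\|+\varepsilon\|\omega\|$$

attains its minimum $\|r\|$ over $\operatorname{gph}F$ at $(\hat x,\hat w)$.

Apply the fuzzy sum rule with $\delta<\min\{\varepsilon,\|r\|,1\}$. The vector $r+\frac12(\xi+\omega)$ does not vanish within $\delta$ of $(\hat x,\hat w)$. The subgradient therefore has the form

$$\zeta=\Big(\tfrac12(h+h')+(k+c)a_1,\ \tfrac12(h-h')+\varepsilon a_2\Big),$$

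where $\|h\|=1$ and $\|h'\|,\|a_1\|,\|a_2\|\le1$. Writing $\nu=(g,-p)$, we obtain a normal pair $(p,g)$ with

$$\big\|g+\tfrac12(h+h')\big\|\le k+c+\varepsilon,\qquad\big\|\tfrac12(h-h')-p\big\|\le2\varepsilon.$$

Consequently,

$$\|h-p+g\|\le k+c+3\varepsilon,\qquad\|2p-h\|\le1+4\varepsilon.\tag{2.7}$$

The first coordinate of the base point of this pair lies at distance less than $\rho/c+1$ from $\bar x$. So $\|g\|\le L\|p\|$ by Lemma 2.2.

If $p=0$, then $g=0$, and (2.7) gives $1\le k+c+3\varepsilon<\kappa\le1$, a contradiction. If $p\neq0$, then Lemma 2.1(a) and (2.7) give

$$\|p+g\|-\|p-g\|\le2(k+c+3\varepsilon)\|p\|+4\varepsilon(1+L)\|p\|.$$

Since normal pairs form a cone, it follows that $\kappa\le k+c+(5+2L)\varepsilon<\kappa$, again a contradiction. Thus $r=0$. □

For the converse we test $F$ on unconstrained quadratic problems. We write $s_+=\max\{s,0\}$.

**Lemma 2.4** *Let $(p,g)$ be a normal pair at $(\hat x,\hat w)$ with $\|p\|=1$. Let $\langle p,q\rangle>0$, $h=p+q$, $\eta\in H$ and $k\ge0$. Define $By=\langle q,y\rangle q/\langle p,q\rangle$. There are pairs $(f_t,K)\in\mathcal P(1,k)$, $t>0$, with $K\equiv H$, such that:*

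(a) *each $f_t(x,\cdot)$ is quadratic with Hessian $B$, and $R(\hat x,\hat w,1)=t\eta$;*

(b) *if the solution sets $S_t$ are nonempty and $d(\hat x,S_t)\le\gamma t$ for all $t>0$, then*

$$\langle h,\eta\rangle\le\gamma\big(\|q+g\|-k\|h\|\big)_+.$$

*Proof* The operator $B$ is self-adjoint and positive semidefinite, and $Bp=q$. So $J=(I+B)^{-1}$ is self-adjoint and $Jh=p$. Put $s=q+g$ and $\lambda=\min\{1,k\|h\|/\|s\|\}$, with $\lambda=1$ if $s=0$. Define $\Phi y=\lambda\langle s,y\rangle h/\|h\|^2$. Then

$$\|\Phi\|\le k,\qquad\|s-\Phi^*h\|=(\|s\|-k\|h\|)_+.$$

Let $b_t=\hat x-J(\hat x-\hat w)-\Phi\hat x-t\eta$ and

$$f_t(x,y)=\tfrac12\langle By,y\rangle-\langle(I+B)(\Phi x+b_t),y\rangle.$$

Then $P^1_x(z)=Jz+\Phi x+b_t$. This gives (1.2) and (a).

Under the hypothesis of (b), there is a point $(\hat x+\xi,\hat w+\omega)\in\operatorname{gph}F$ with zero residual and $\|\xi\|\le\gamma t+t^2$. Thus

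$$t\eta+\xi-J\xi-\Phi\xi+J\omega=0.$$

Since $J^{-1}$ is bounded, $\|\omega\|=O(t)$ as $t\downarrow0$. Hence (2.1) gives $\langle p,\omega\rangle\ge\langle g,\xi\rangle-O(t^2)$. Taking the inner product of the last equation with $h$, we find

$$t\langle h,\eta\rangle=-\langle q-\Phi^*h,\xi\rangle-\langle p,\omega\rangle\le-\langle s-\Phi^*h,\xi\rangle+O(t^2)\le\gamma t\|s-\Phi^*h\|+O(t^2).$$

Divide by $t$ and let $t\downarrow0$. □

We can now prove the main result.

**Theorem 2.1** *Let $F$ satisfy* (H), *and let $\theta>0$, $k\ge0$ and $C>0$. The following are equivalent.*

(a) *For every $(f,K)\in\mathcal P(\theta,k)$, SVMQVIP (1.1) has a solution and $d(x,S)\le C\|R(x,w,\theta)\|$ for all $(x,w)\in\operatorname{gph}F$.*

(b) *$\kappa_\theta(F)\ge k+1/C$.*

*In particular, if $k<\kappa_\theta(F)$ and $(f,K)\in\mathcal P(\theta,k)$, then $S\neq\emptyset$ and*

$$d(x,S)\le\frac{\|R(x,w,\theta)\|}{\kappa_\theta(F)-k},\quad\forall x\in H,\ w\in F(x).\tag{2.8}$$

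*Proof* Assume (b). Lemma 2.3 with $J_x=P_x^\theta$ gives a solution within $\|R(x,w,\theta)\|/c$ of $x$, for every $c\in(0,\kappa_\theta(F)-k)$. This proves (2.8), and hence (a).

Assume (a), and take $\theta=1$. If $k\ge1$, then the pair $f=0$, $K(x)=\{x+e\}$ with $e\ne0$ belongs to $\mathcal P(1,k)$ and has no solution. So $k<1$. The pair $f=0$, $K(x)=\{kx\}$ has $S=\{0\}$ and residual $(1-k)x$, so $k+1/C\le1$. This settles the case in which the set in (2.2) is empty.

Now let $(p,g)$ be a normal pair with $\|p\|=1$, and let $\langle p,q\rangle>0$. Lemma 2.4 with $\eta=h$ and $\gamma=C\|h\|$ gives

$$\|q+g\|\ge(k+1/C)\|q+p\|.$$

By Lemma 2.1(b), $m(p,g)\ge k+1/C$. This proves (b). □

Next we relate $\kappa_\theta(F)$ to monotonicity. For $0<\alpha\le L$, put

$$\kappa_*(\theta)=\tfrac12\Big(\sqrt{1+2\theta\alpha+\theta^2L^2}-\sqrt{1-2\theta\alpha+\theta^2L^2}\Big).$$

**Theorem 2.2** *Let $F$ satisfy* (H), *and let $\theta>0$.*

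(a) *If $F$ is of type $(\alpha,L)$, then $\kappa_\theta(F)\ge\kappa_*(\theta)>0$.*

(b) *Suppose that $F$ has convex values, is $M$-Lipschitz on $H$ with constant $L$, and is relaxed strongly monotone with constant $\alpha\le L$. Then $F$ is of type $(\alpha,L)$.*

(c) *If $F$ is $M$-Lipschitz on $H$ and $0<\theta\alpha<\kappa_\theta(F)$, then $F$ is of type $(\alpha,L')$ for some $L'$.*

*Proof* (a) Let $(p,g)$ be a normal pair at $(x,w)$ with $\|p\|=1$. For $t>0$, choose $v\in F(x-tp)$ with $-\langle p,v-w\rangle\ge\alpha t$ and $\|v-w\|\le Lt$. By (2.1),

$$\alpha t-t\langle p,g\rangle\le\sigma(1+L^2)t^2.$$

So $\langle p,g\rangle\ge\alpha$. Also $\|g\|\le L$, by Lemma 2.2. With $a=\theta\langle p,g\rangle$ and $\ell=\theta\|g\|$, we have

$$m(p,\theta g)=\tfrac12\Big(\sqrt{1+2a+\ell^2}-\sqrt{1-2a+\ell^2}\Big).$$

For $0\le a\le\ell$, this expression is nonincreasing in $\ell$ and nondecreasing in $a$. Hence it is at least $\kappa_*(\theta)$.

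(b) Let $w\in F(x)$ and $\xi=x-y\ne0$. Put

$$Z=\{z:\|z\|\le L\|\xi\|,\ \langle z,\xi\rangle\ge\alpha\|\xi\|^2\}.$$

We must show that $w\in F(y)+Z$. This set is closed and convex, because $Z$ is nonempty, convex and weakly compact.

Fix $h$ with $\|h\|=\|\xi\|$, and let $t\ge0$. There is $w'\in F(x+th)$ with $\langle h,w'-w\rangle\ge\alpha t\|\xi\|^2$. Moreover,

$$d(w',F(y))\le L\|\xi+th\|=L\|h+t\xi\|.$$

Therefore

$$\begin{aligned}\langle h,w\rangle&\le\sup_{v\in F(y)}\langle h,v\rangle+L\|\xi\|\|h+t\xi\|-\alpha t\|\xi\|^2\\&=\sup_{v\in F(y)}\langle h,v\rangle+\max_{\|z\|\le L\|\xi\|}\Big\{\langle h,z\rangle+t\big(\langle z,\xi\rangle-\alpha\|\xi\|^2\big)\Big\}.\end{aligned}$$

The expression in braces is affine and continuous in each of $z$ and $t$, and the ball is weakly compact. By the minimax theorem [22], the infimum over $t\ge0$ of the last maximum equals $\max_{z\in Z}\langle h,z\rangle$. Thus no $h$ strictly separates $w$ from $F(y)+Z$, and so $w\in F(y)+Z$.

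(c) Put $c=\theta\alpha$. Let $\varepsilon$ be as in Lemma 2.3, with $k=0$ and a global Lipschitz constant of $F$, and put $L'=1/(\varepsilon\theta)$. Let $w\in F(x)$ and $y\ne x$. Put $e=(y-x)/\|y-x\|$ and $\tau=c\|y-x\|$.

Let $\Pi$ be the projection onto the ray $\{x+te:t\ge\tau\}$. Apply Lemma 2.3 at $(x,w)$ to the constant family $Jz=\Pi(z+\theta w+\tau e)$, for which $\rho=\tau$. We obtain $x_1=x+te$ with $t\ge\tau$, and $w_1\in F(x_1)$, such that

$$x_1=\Pi\big(x_1-\theta(w_1-w)+\tau e\big),\qquad ct+\varepsilon\theta\|w_1-w\|\le\tau.$$

Since $x_1+e$ lies on the ray, the first relation gives $\theta\langle w_1-w,e\rangle\ge\tau\ge ct$. Hence

$$c\|y-x\|\le t\le\|y-x\|,\qquad\langle w_1-w,e\rangle\ge\alpha t,\qquad\|w_1-w\|\le L't.\tag{2.9}$$

Repeat this step from $(x_1,w_1)$, stopping if $y$ is reached. The points $x_j$ advance along the segment $[x,y]$, and $\|y-x_j\|\le(1-c)^j\|y-x\|$. By (2.9), the $w_j$ converge to some $v$, and $v\in F(y)$ because the graph is closed. Summing (2.9) over the steps gives $\langle v-w,e\rangle\ge\alpha\|y-x\|$ and $\|v-w\|\le L'\|y-x\|$. □

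Theorems 2.1 and 2.2 together give the following.

**Corollary 2.1** *Let $F$ satisfy* (H), *and let $\theta>0$.*

(a) *If $F$ is of type $(\alpha,L)$, $k<\kappa_*(\theta)$ and $(f,K)\in\mathcal P(\theta,k)$, then $S\ne\emptyset$ and*

$$d(x,S)\le\frac{\|R(x,w,\theta)\|}{\kappa_*(\theta)-k},\quad\forall(x,w)\in\operatorname{gph}F.$$

(b) *Let $F$ be $M$-Lipschitz on $H$. Statement* (a) *of Theorem 2.1 holds for some $k\ge0$ and $C>0$ if and only if $F$ is of type $(\alpha,L)$ for some $\alpha$ and $L$. For convex values, this is equivalent to relaxed strong monotonicity.*

**Remark 2.1** Under the hypotheses of [14], $F$ is $M$-Lipschitz with constant $L=\beta\mu$. It is then single-valued, by a classical argument (cf. [23]). Indeed, for $w,w'\in F(x)$, choose $v_t\in F(x+t(w-w'))$ with $v_t\to w'$ as $t\downarrow0$. Then (1.3) gives $\langle v_t-w,w-w'\rangle\ge0$, and in the limit $w=w'$.

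So $F$ is of type $(\alpha,L)$. For single-valued $F$ of this type, the identity (2.6) and the computation in Theorem 2.2(a) give

$$\|R(x,F(x),\theta)-R(y,F(y),\theta)\|\ge(\kappa_*(\theta)-k)\|x-y\|.$$

Hence the solution is unique when $k<\kappa_*(\theta)$.

To compare constants, put $m=\kappa_*(\theta)$ and $n=\theta\alpha/m$. As in (2.3), $m^2+n^2=1+\theta^2L^2$ and $m\le1\le n$. It follows that

$$m\ge\frac{\theta\alpha}{\sqrt{1+\theta^2L^2}}>\frac{\theta\alpha}{1+\theta L},\qquad m\ge1-(n-m)=1-\sqrt{1-2\theta\alpha+\theta^2L^2},$$

$$m-\Big(\theta\alpha-\frac{\theta^2L^2}4\Big)=\frac{(m-n+1)^2+2(n-1)(1-m)}4\ge0.$$

Thus Corollary 2.1(a) strictly improves (1.4), and it also covers Theorems 2.1 and 2.3 of [14]. Skew-symmetry is not needed.

**Remark 2.2** If $f=0$, then (1.2) does not involve $\theta$, so $\theta$ may be taken large. Since $\kappa_*(\theta)\to\alpha/L$ as $\theta\to\infty$, the existence result of [8] extends to closed-valued operators of type $(\alpha,L)$.

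Suppose also that $F$ is a single-valued gradient. Then $F-\frac{\alpha+L}2I$ is $\frac{L-\alpha}2$-Lipschitz by [9, Lemma 3.4]. Lemma 2.2, applied to this map, shows that the normal pairs of $F$ with $\|p\|=1$ satisfy $\|g-\frac{\alpha+L}2p\|\le\frac{L-\alpha}2$. Hence $\|g\|\ge\alpha$ and $(\alpha+L)\langle p,g\rangle\ge2\sqrt{\alpha L}\,\|g\|$. By (2.3),

$$\kappa_\theta(F)\ge\frac{2\sqrt{\alpha L}}{\alpha+L}\cdot\frac{\theta\alpha}{\sqrt{1+\theta^2\alpha^2}}.$$

Letting $\theta\to\infty$ recovers the range of $k$ in [9].

**Example 2.1** (a) On $H=\mathbb C=\mathbb R^2$, let $W(re^{i\phi})=\{\pm re^{i\phi/2}\}$. Choosing the arguments of two points to differ by at most $\pi$ shows that $W$ is $M$-Lipschitz with constant $1$. So $F(x)=x+\frac12W(x)$ is of type $(\frac12,\frac32)$. It has no continuous selection, because there is no continuous square root on the unit circle. Hence Corollary 2.1 cannot be obtained by applying single-valued results to selections.

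(b) Let $F(x)=(1+\|x\|^2)x+Z$, where $Z$ is any nonempty closed set. Normal pairs satisfy $g=(1+\|x\|^2)p+2\langle x,p\rangle x$. For $\|p\|=1$ this gives $\langle p,g\rangle\ge\max\{1,\|g\|/3\}$, so $\kappa_\theta(F)\ge\theta/\sqrt{1+9\theta^2}$ by (2.3). For bounded $Z$, this $F$ is not globally Lipschitz.

(c) On $\mathbb R$, the map $F(x)=\{x-2,\ x+\sin2x,\ x+2\}$ is $M$-Lipschitz and relaxed strongly monotone with $\alpha=1$. But $(1,0)$ is a normal pair at each critical point of the middle branch, so $\kappa_\theta(F)\le0$. Convexity therefore cannot be dropped from Theorem 2.2(b).

Recall that $f$ is *skew-symmetric* on $K_0$ if $f(x,y)+f(y,x)\le f(x,x)+f(y,y)$ for all $x,y\in K_0$. On a fixed constraint set, this property makes the admissible range of $k$ independent of the size of $\kappa_\theta(F)$.

**Theorem 2.3** *Let $F$ satisfy* (H) *with $\kappa_\theta(F)>0$. Let $(f,K)\in\mathcal P(\theta,k)$, where $K\equiv K_0$ and $f$ is finite on $K_0\times K_0$ and skew-symmetric on $K_0$. If $k<1$, then $S\ne\emptyset$ and*

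$$d(x,S)\le\frac{\|R(x,w,\theta)\|}{(1-k)\kappa_\theta(F)},\quad\forall(x,w)\in\operatorname{gph}F.\tag{2.10}$$

*For $k=1$, $H=K_0=\mathbb R$, $F(x)=\{x\}$ and any $\theta>0$, no bound $d(x,S)\le C\|R(x,w,\theta)\|$ holds with one constant $C$ for all such $f$.*

*Proof* Let $k<1$. For $z\in H$, let $Qz\in K_0$ be the unique fixed point of the contraction $y\mapsto P_y^\theta(z)$. For $y=Qz$ and $y'=Qz'$, the subgradient inequality gives

$$\langle z-y,y'-y\rangle\le\theta[f(y,y')-f(y,y)],\qquad\langle z'-y',y-y'\rangle\le\theta[f(y',y)-f(y',y')].$$

Adding these and using skew-symmetry, we get $\|y-y'\|^2\le\langle z-z',y-y'\rangle$. So $Q$ is firmly nonexpansive. By (1.2),

$$\|x-Qz\|\le\|x-P_x^\theta(z)\|+k\|x-Qz\|,$$

and hence $\|x-Q(x-\theta w)\|\le\|R(x,w,\theta)\|/(1-k)$. Moreover, $\hat x=Q(\hat x-\theta\hat w)$ implies $R(\hat x,\hat w,\theta)=0$. Apply Lemma 2.3 to the constant family $Q$ and let $c\uparrow\kappa_\theta(F)$. This gives solvability and (2.10).

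For the last assertion, put $r=\ln\frac43$ and, for $b\ge1$,

$$f(x,y)=\max\{e^{x+y},e^{2x-r}\}-by.$$

This function is convex. For $x\ge y$, skew-symmetry amounts to the two valid inequalities

$$e^{2x}+e^{2y}\ge2e^{x+y},\qquad\tfrac14e^{2x}+e^{2y}\ge e^{x+y}.$$

Fix $z$, and let $y_1(x)$ be the solution of $y+\theta e^{x+y}=z+\theta b$. Then $-1<y_1'(x)<0$, and the optimality condition gives

$$P_x^\theta(z)=\min\big\{z+\theta b,\ \max\{y_1(x),x-r\}\big\}.$$

So (1.2) holds with $k=1$.

The only solution $x_b$ satisfies $x_b+e^{2x_b}=b$, so $0\le x_b\le\frac12\ln b$. When $b$ is so large that $\theta e^{2b-r}\ge r$, we have $P_b^\theta(b-\theta b)=b-r$. Then $R(b,b,\theta)=r$, whereas $d(b,S)\ge b-\frac12\ln b\to\infty$. □

**Remark 2.3** In the setting of Theorem 2.3, the bound (1.4) requires $k<\theta\alpha/(1+\theta L)$, which is smaller than $\alpha/L$. The bound (2.10) holds for every $k<1$, however small $\alpha/L$ and $\theta$ are.

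## 3 Regularized gap function for SVMQVIP (1.1)

For an admissible pair and $(x,w)\in\operatorname{gph}F$, put

$$E_\theta(x,w)=\min_y\Big\{\langle w,y-x\rangle+\varphi_x(y)+\frac1{2\theta}\|y-x\|^2\Big\},\qquad G_\theta(x,w)=\varphi_x(x)-E_\theta(x,w).$$

For $x\in K(x)$, $G_\theta$ is the regularized gap function of [4, 14]. Otherwise it equals $+\infty$. The minimum is finite and is attained at $y=x-R(x,w,\theta)$. By strong convexity,

$$\langle w,y-x\rangle+\varphi_x(y)+\frac{\|y-x\|^2}{2\theta}\ge E_\theta(x,w)+\frac{\|y-x+R(x,w,\theta)\|^2}{2\theta},\quad\forall y\in H.\tag{3.1}$$

Taking $y=x$ gives the known estimate (cf. [2, 14])

$$G_\theta(x,w)\ge\frac1{2\theta}\|R(x,w,\theta)\|^2.\tag{3.2}$$

Although $G_\theta$ can be much larger than the right-hand side, it has the same threshold as the residual when $F$ is globally Lipschitz.

**Theorem 3.1** *Let $F$ satisfy* (H), *and let $\theta>0$ and $k\ge0$.*

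(a) *If $k<\kappa_\theta(F)$ and $(f,K)\in\mathcal P(\theta,k)$, then*

$$d(x,S)\le\frac{\sqrt{2\theta\,G_\theta(x,w)}}{\kappa_\theta(F)-k},\quad\forall(x,w)\in\operatorname{gph}F.$$

(b) *Let $F$ be $M$-Lipschitz on $H$. Suppose there is $C>0$ such that, for every pair in $\mathcal P(\theta,k)$, we have $S\ne\emptyset$ and $d(x,S)\le C\sqrt{G_\theta(x,w)}$ on $\operatorname{gph}F$. Then $k<\kappa_\theta(F)$.*

*Proof* Part (a) follows from (2.8) and (3.2).

For (b), rescale so that $\theta=1$. This changes only $C$ and the Lipschitz constant $L$ of $F$. As in Theorem 2.1, solvability forces $k<1$.

Let $(p,g)$ be a normal pair at $(\hat x,\hat w)$ with $\|p\|=1$, let $\langle p,q\rangle>0$, and put $h=p+q$. Use Lemma 2.4 with $\eta=p$. For these quadratic problems,

$$G_1(\hat x,\hat w)=\tfrac12t^2\langle(I+B)p,p\rangle=\tfrac12t^2\langle h,p\rangle.$$

So we may take $\gamma=C\sqrt{\langle h,p\rangle}$. Since $\langle h,p\rangle\ge1$, the lemma gives

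$$\|q+g\|-k\|h\|\ge1/C.$$

On the other hand, $\|g-p\|\le1+L$ by Lemma 2.2, so

$$\|q+g\|-k\|h\|\ge(1-k)\|h\|-(1+L).$$

Multiply the first inequality by $C(1+L)$ and add the second. We obtain $\|q+g\|\ge c\|q+p\|$, where

$$c=k+\frac{1-k}{1+C(1+L)}\in(k,1).$$

By Lemma 2.1(b), $\kappa_\theta(F)\ge c>k$. □

**Remark 3.1** By Remark 2.1, Theorem 3.1(a) sharpens the constant in Corollary 3.1 of [14] and extends that bound to multivalued $F$. Theorems 3.2 and 4.2 of [14] place no restriction on the variation of $K$, and some restriction is needed. For $F(x)=\{x\}$, $f=0$ and $K(x)=\{x\}$, every point is a solution, so no gap function bounds the distance to one prescribed solution.

## 4 Global error bounds for SVMQVIP (1.1) via the $D$-gap function

For $\theta>\psi>0$, define

$$D_{\theta,\psi}(x,w)=E_\psi(x,w)-E_\theta(x,w).$$

This function is finite on all of $\operatorname{gph}F$, and it equals $G_\theta-G_\psi$ wherever $\varphi_x(x)$ is finite. The next lemma is a variant of the estimates in [2, 5], with the same residual on both sides.

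**Lemma 4.1** *For every admissible pair and every $(x,w)\in\operatorname{gph}F$,*

$$\frac{\theta-\psi}{2\theta^2}\|R(x,w,\theta)\|^2\le D_{\theta,\psi}(x,w)\le\frac{\theta-\psi}{2\theta\psi}\|R(x,w,\theta)\|^2.$$

*Proof* Write $r=R(x,w,\theta)$ and $s=R(x,w,\psi)$. Inserting $y=x-r$ in the definition of $E_\psi$ gives the upper bound. Taking $y=x-s$ in (3.1) gives

$$D_{\theta,\psi}(x,w)\ge\frac{\|r-s\|^2}{2\theta}+\frac12\Big(\frac1\psi-\frac1\theta\Big)\|s\|^2.$$

As a function of $s$, the right-hand side is smallest at $s=\psi r/\theta$, where it equals the stated lower bound. □

**Theorem 4.1** *Let $F$ satisfy* (H), *and let $\theta>\psi>0$ and $k\ge0$. If $k<\kappa_\theta(F)$ and $(f,K)\in\mathcal P(\theta,k)$, then*

$$d(x,S)\le\frac{\theta}{\kappa_\theta(F)-k}\sqrt{\frac{2D_{\theta,\psi}(x,w)}{\theta-\psi}},\quad\forall(x,w)\in\operatorname{gph}F.$$

*Conversely, suppose there is $C>0$ such that, for every pair in $\mathcal P(\theta,k)$, we have $S\ne\emptyset$ and $d(x,S)\le C\sqrt{D_{\theta,\psi}(x,w)}$ on $\operatorname{gph}F$. Then $k<\kappa_\theta(F)$.*

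*Proof* The first assertion follows from (2.8) and the lower bound in Lemma 4.1. For the second, the upper bound in Lemma 4.1 shows that statement (a) of Theorem 2.1 holds with some constant. Hence $k<\kappa_\theta(F)$. □

**Remark 4.1** Theorem 4.1 is the counterpart for multivalued $F$ of Corollaries 4.1 and 4.2 of [14]. Under the hypotheses of Theorem 2.3 with $k<1$, we may use (2.10) in place of (2.8). The bounds in Theorems 3.1(a) and 4.1 then hold with $\kappa_\theta(F)-k$ replaced by $(1-k)\kappa_\theta(F)$.
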